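# Polynomially Larger Lower Bounds for Group-Sparse Bandits in the Data-Rich Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng and Honorio showed that a linear bandit whose $d_1\times d_2$ parameter has $s$ non-zero rows can force regret $\Omega(\sqrt{sd_1d_2n})$ over a long horizon $n$. We study how far this bound can be raised for a fixed, worst-case action set. For every constant $\mu\ge1$ and all $2\le s\le d_1\le sd_2^{\mu}$, we prove the lower bound $\Omega(\min(n,\,d_2^{1/(27\mu)}\sqrt{sd_1d_2n}))$. For fixed $s$ and $d_1\ge d_2$, we also prove that the gain cannot exceed $d_2^{1/4-1/(4s)}$, up to logarithms. For two non-zero rows of a $d\times d$ matrix and $n\ge d^3$, the minimax regret lies between $d^{23/22-o(1)}\sqrt n$ and $\tilde O(d^{9/8}\sqrt n)$. The previous exponents were $1$ and $3/2$. The exact exponent remains open.

## 1 Introduction

In a stochastic linear bandit, an agent repeatedly plays an action $A_t$ and observes a noisy value of $\langle A_t,\theta\rangle$. In the group-sparse version, $\theta\in\mathbb R^{d_1\times d_2}$ has at most $s$ non-zero rows. Zeng and Honorio [1] obtained the lower bound $\Omega(\min(C_{\min}^{-1/3}s^{2/3}n^{2/3},\sqrt{sd_1d_2n}))$, where $C_{\min}$ measures the conditioning of the action set. We study the second term, which governs long horizons, and place no condition on $C_{\min}$.

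The agent faces two evident costs. Locating the rows costs $\sqrt{sd_1d_2n}$, and learning their contents costs $sd_2\sqrt n$. One might expect the minimax regret to be their sum. We show that this fails by a polynomial factor, already for $s=2$.

The cause is cancellation. An action that tests one hypothesis usually also responds to other hypotheses that share a row with it, and this reveals the row. A second active row lets us cancel that response, at the price of weaker responses elsewhere. Repeating the cancellation along a sparse graph makes all responses to other hypotheses too weak to use.

**Table 1.** Bounds for long horizons, without logarithmic factors. Each entry multiplies $\sqrt{d_1d_2n}$.

| Setting | Prior lower [1, 4] | Our lower | Our upper | Prior upper [2] |
|---|---|---|---|---|
| $s=2$, $d_1=d_2=d$ | $1$ | $d^{1/22-o(1)}$ | $d^{1/8}$ | $d^{1/2}$ |
| fixed $s\ge2$ and $\mu\ge1$, $d_1=d_2^\mu$ | $1$ | $d_2^{1/(27\mu)}$ | $d_2^{1/4-1/(4s)}$ | $d_2^{1/2}$ |

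**Related Work.** The $n^{2/3}$ regime for sparse vectors was studied in [5, 6]. For long horizons, viewing $\theta$ as an $sd_2$-sparse vector gives regret $\tilde O(d_2\sqrt{sd_1n})$ on every action set [2]. Table 1 of [1] attributes an upper bound $O(\sqrt{sd_1d_2n})$ to [3]. The bound in [3, Example 3] is $\tilde O(\sqrt{s(d_2+\log d_1)}\sqrt{d_1d_2n})$, so it does not conflict with ours. The case $s=1$ is feature selection [7]. On a union of orthogonal balls, Maiti, Xu and Jamieson [8] show that the two costs above do add, for best-arm identification.

We borrow several ideas. Our graph construction is related to Tanner codes over the reals [9] and to the tree-supported vectors of [10]. Replacing a Gaussian prior by a random codebook is soft covering [11]. The upper bound draws on cell sampling [12], halving in collaborative learning [13], and regularization away from an estimated subspace [14]. It also uses norm estimation by repeated plays [8], and the fact that the fit of a linear model can be assessed at the square root of its dimension [15].

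**Contributions.** First, Sections 3.1 and 3.2 construct overcomplete, nearly biorthogonal systems of two-row matrices and turn them into hard bandits. Second, Section 3.3 gives an estimator that limits what any construction can achieve for fixed $s$ and $d_1\ge d_2$. Third, Section 4 derives the bounds of Table 1. The two sides do not match, and we make no claim of computational efficiency.

## 2 Preliminaries

### 2.1 Problem setting

**Stochastic Linear Bandit.** The action set $\mathcal A\subset\mathbb R^{d_1\times d_2}$ is fixed and known. The reward is $y_t=\langle A_t,\theta\rangle+\eta_t$, with independent $\eta_t\sim\mathcal N(0,1)$. Let $\|\cdot\|_{\infty,2}$ and $\|\cdot\|_{1,2}$ be the maximum and the sum of the Euclidean row norms. With the normalization of [1], define

$$\mathfrak R_n(d_1,d_2,s):=\sup_{\mathcal A}\inf_\pi\sup_\theta\ \mathbb E\sum_{t=1}^n\Big(\max_{X\in\mathcal A}\langle X,\theta\rangle-\langle A_t,\theta\rangle\Big).$$

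Here $\mathcal A$ is a finite set of matrices with $\|X\|_{\infty,2}\le1$, and $\theta$ has at most $s$ non-zero rows and $\|\theta\|_{1,2}\le1$. Our upper bound extends to compact action sets by taking a $1/n$-net.

**Notation.** The norm $\|\cdot\|$ is Euclidean. The positive constants $c,C$ may change between lines, and $\tilde O$ hides powers of $\log(2d_1d_2n)$.

### 2.2 Standard techniques

**Stacking.** Suppose every policy has Bayes regret at least $r$ for some action set and prior. Place $b$ independent copies on disjoint coordinates and use the product action set. Regret adds over the copies. Given the other parameters, any policy induces a policy for a single copy. Hence the Bayes regret is at least $br$; compare [4, Chapter 24].

For example, actions $\pm d_2^{-1/2}$ and parameters $\pm\varepsilon d_2^{1/2}$ give Bayes regret at least $cn\varepsilon$ when $n\varepsilon^2\le1$. Stacking $sd_2$ copies with $\varepsilon=\min(1/(sd_2),n^{-1/2})$ gives

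$$\mathfrak R_n(d_1,d_2,s)\ge c\min(n,\ sd_2\sqrt n).\tag{1}$$

**Concentration and Design.** We use four known facts.

- **(F1)** [16] Let $A$ be a $k\times P$ matrix with independent $\mathcal N(0,1/k)$ entries, and let $1\le r\le ck/\log(2P)$. With probability at least $1-2e^{-ck}$, all $r$-sparse $z$ satisfy $0.9\|z\|\le\|Az\|\le1.1\|z\|$.
- **(F2)** [17, Section 8.3, with bounded differences] On a class of VC dimension $v$, the empirical law of $q$ independent samples has uniform error at most $C\sqrt{(v+x)/q}$, with probability at least $1-e^{-x}$.
- **(F3)** [18] For $x\ge1$, each of the following has probability at least $1-2e^{-x}$. A $\chi^2_k$ variable is within $2\sqrt{kx}+2x$ of $k$. A non-negative quadratic form in a centered Gaussian vector is at most $5x$ times its mean.
- **(F4)** Let $\xi$ be a law on a finite set $\mathcal B\subset\mathbb R^D$, and let $t\ge16D\log(2D)$. There are $X_1,\dots,X_t\in\mathcal B$ such that, for all $v$,
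$$\sum_i\langle X_i,v\rangle^2\ge\frac t4\Big(\mathbb E_\xi\langle X,v\rangle^2+\frac1D\max_{X\in\mathcal B}\langle X,v\rangle^2\Big).$$
This is the matrix Chernoff bound [19], applied to the equal mixture of $\xi$ and a Kiefer–Wolfowitz design [4, Chapter 21].

## 3 Main results

### 3.1 Two-row systems

**Definition 3.1.** A *two-row system* of size $N$ consists of matrices $\phi_i,\psi_i\in\mathbb R^{M\times L}$, $i\in[N]$, such that each $\phi_i$ has at most two non-zero rows and

$$\|\phi_i\|_{1,2}\le2,\qquad\|\psi_i\|_{\infty,2}\le2,\qquad\langle\phi_i,\psi_i\rangle=1.$$

Write $K_{ij}:=\langle\phi_i,\psi_j\rangle$. The *peak leakage* is $\max_{i\ne j}K_{ij}^2$. The *total leakage* is $\max_j\sum_{i\ne j}K_{ij}^2$.

The next lemma makes the peak leakage very small while the size exceeds the ambient dimension by a factor of order $\Delta/L$. Its proof is in Appendix A.

**Lemma 3.1.** *For each integer $h\ge2$ there is a constant $C_h$ with the following property. Let $M\ge2$ and $\ell_h:=(C_h\log M)^{C_h}$. Suppose $L,\Delta\ge\ell_h$ and $\Delta^{h-1}\le M$. Then $\mathbb R^{2M\times L}$ contains a two-row system of size $\lceil M\Delta/4\rceil$, with peak leakage at most $\ell_hL^{-h}$ and total leakage at most $\ell_h(\Delta/L)^h$.*

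### 3.2 General minimax lower bound

Here $c_0$ is a small absolute constant and $C_0$ is a large one. The constants $C$ depend on neither.

**Assumption 3.2.** There are a two-row system of size $N$ in $\mathbb R^{M\times L}$ and an integer $k$ such that, with $T:=k^{1/3}$:

1. $T\ge C_0\log(2N)$ and $N\ge kL^2$;
2. the total leakage is at most $T$, and the peak leakage is at most $\rho:=TL/N$.

**Theorem 3.3.** *Suppose Assumption 3.2 holds and $0<n\varepsilon^2\le c_0Nk$. There is a finite action set in $\mathbb R^{M\times2kL}$ with $\|X\|_{\infty,2}\le1$, and a prior on parameters with at most two non-zero rows and $\|\theta\|_{1,2}\le7\varepsilon$, under which every policy has Bayes regret at least $n\varepsilon/16$.*

*Proof.* The claims below are proved in Appendix B. Put $m:=kL$.

**Step 1: The action set.** A *label* is a pair $\iota=(j,\nu)\in[N]\times[\lceil e^T\rceil]$. We call $j$ its *block*.

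**Claim 3.4.** *There are vectors $a_\iota\in\mathbb R^k$ and $b_\iota\in\mathbb R^m$, with norms in $[0.9,1.1]$, such that:*

*(a) $\langle a_\iota,a_{\iota'}\rangle^2\le CT/k$ whenever $\iota\ne\iota'$;*

*(b) for all $z$,*
$$\Big\|\sum z_\iota a_\iota\Big\|^2\le C\Big(\|z\|^2+\frac Tk\|z\|_1^2\Big),\qquad\|z\|^2\le C\Big(\Big\|\sum z_\iota b_\iota\Big\|^2+\frac Tm\|z\|_1^2\Big);$$

*(c) for each $i$, the uniform law on the vectors $a_{i,\nu}$ differs from $\mathcal N(0,I/k)$ by at most $e^{-T/3}$ on every set defined by two quadratic inequalities.*

The action with label $\iota=(j,\nu)$ is $X_\iota:=[\,\psi_j\otimes a_\iota^\top\mid\mathbf 1b_\iota^\top\,]$, where $\mathbf 1\in\mathbb R^M$ is the all-ones vector.

**Step 2: The prior.** Draw $i$ uniformly from $[N]$, and draw $u$ uniformly from the vectors $a_{i,\nu}$. Independently draw $w\sim\mathcal N(0,\tau^2I_m)$, where $\tau:=\varepsilon/(200\sqrt m)$. Let $g(i)$ be a non-zero row of $\phi_i$, and set $\theta:=[\,\varepsilon\phi_i\otimes u^\top\mid e_{g(i)}w^\top\,]$. Then

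$$\langle X_\iota,\theta\rangle=\varepsilon K_{ij}\langle a_\iota,u\rangle+\langle b_\iota,w\rangle.\tag{2}$$

The last term acts as noise that cannot be removed by repeating an action.

We will eventually condition on $\|w\|\le\varepsilon/20$. Dividing actions by $3$ and multiplying parameters by $3$ then gives the stated norm bounds without changing (2). It suffices to consider deterministic policies, so a history is a vector $y\in\mathbb R^n$. Write $j_t,a_t,b_t$ for the block and vectors played in round $t$.

**Step 3: Hiding the block.** Fix $i$ and define

$$\chi_t:=\mathbf 1\Big\{\sum_{r\le t:\,j_r\ne i}K_{ij_r}^2\le\frac{100nT}N\Big\},\qquad\kappa_t:=\chi_tK_{ij_t}\mathbf 1\{j_t\ne i\}.$$

These are predictable, and $\sum_t\kappa_t^2\le100nT/N$. Consider the auxiliary model

$$y_t=\varepsilon\kappa_t\langle a_t,u\rangle+\chi_t\langle b_t,w\rangle+\eta_t.\tag{3}$$

Let $\mathbb P_i^0$, $\mathbb P_i$ and $\mathbb P_i'$ be its laws when $u=0$, when $u\sim\mathcal N(0,I/k)$, and when $u$ is drawn as in Step 2, respectively.

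**Claim 3.5.** *The laws of $y$ satisfy $\mathrm{KL}(\mathbb P^0_i;\mathbb P_i)\le Cc_0$.*

Let $E_1$ be the event that $\chi_n=1$ and block $i$ is played at most $100n/N$ times. By Markov's inequality and the total leakage bound, each history lies in $E_1$ for at least $98\%$ of the indices $i$. On $E_1$, the density of $\mathbb P_i^0$ equals that of the model $y_t=\langle b_t,w\rangle+\eta_t$, which does not involve $i$. Pinsker's inequality therefore gives $\frac1N\sum_i\mathbb P_i(E_1)\ge0.97$.

**Step 4: Plays in the correct block.** Let $E_2:=\{\|w\|\le\varepsilon/20\}$, which has probability at least $0.99$. Let $E_3$ be the event $\varepsilon^2\sum'\langle a_t,u\rangle^2\le1$. The sum runs over the rounds with $j_t=i$, stopping after $\lfloor100n/N\rfloor$ of them. Put $E:=E_1\cap E_2\cap E_3$.

**Claim 3.6.** *$\mathbb P_i(E_3)\ge0.98$.*

**Claim 3.7.** *$\mathbb P'_i(E)\ge\mathbb P_i(E)-0.02$.*

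Thus $\mathbb P'(E)\ge0.9$, where $\mathbb P'$ draws $i$ uniformly and then follows $\mathbb P_i'$.

**Step 5: Return to the bandit.** Let $\mathbb P^*$ be the joint law under the true rewards (2). Let $\delta_t$ be the mean in (2) minus the mean in (3). On $E$ we have $\delta_t=\varepsilon\mathbf 1\{j_t=i\}\langle a_t,u\rangle$, so $\sum\delta_t^2\le1$. With $\eta_t$ the noise in (3), it follows that on $E$

$$\frac{d\mathbb P'}{d\mathbb P^*}=e^{-\sum\delta_t\eta_t+\frac12\sum\delta_t^2}\le e\cdot e^{-\sum\delta_t\eta_t-\frac12\sum\delta_t^2}.$$

The last exponential has $\mathbb P'$-mean one. Cauchy–Schwarz gives $\mathbb P'(E)^2\le e\,\mathbb P^*(E)$, so $\mathbb P^*(E)\ge1/4$.

On $E$, at least $n/2$ plays lie outside block $i$. Compare such a play with the action of block $i$ whose vector is $u$. Since $\rho\le1$, its regret is at least

$$\varepsilon\big(0.81-\sqrt{CT/k}\big)-2.2\|w\|\ge\varepsilon/2.$$

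The event $E$ therefore contributes at least $n\varepsilon/16$ to the Bayes regret. Conditioning the prior on $E_2$ only increases this contribution. $\square$

### 3.3 Uniform estimation of rewards

In this subsection and Appendix C, constants may depend on $s$.

**Theorem 3.8.** *Fix $s$, let $d_1\ge\max(d_2,s)$, and put $\Gamma:=d_1d_2^{3/2-1/(2s)}$. Let $\mathcal B$ be a finite action set and $\theta$ a parameter, both as in Section 2.1. For $n^{-1/2}\le\varepsilon\le1$, some procedure makes $\tilde O(\Gamma/\varepsilon^2)$ plays in $\mathcal B$ and, with probability at least $1-n^{-2}$, returns $\hat\theta$ with $\max_{X\in\mathcal B}|\langle X,\hat\theta-\theta\rangle|\le\varepsilon$.*

*Proof.* The claims below are proved in Appendix C. After rescaling $\varepsilon$, an error of $C\varepsilon$ suffices. Put

$$G:=d_2^{1/(2s)},\qquad D_0:=d_1d_2/G,\qquad\ell:=C\log(2d_1d_2n).$$

Then $\Gamma=D_0G^s=D_0\sqrt{d_2}\ge d_1d_2\ge d_2^2$. The phrase "with high probability" excludes polynomially many events, each of probability $O(e^{-\ell})$.

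Identify a matrix $v$ with the function $v(X)=\langle X,v\rangle$ on $\mathcal B$, and write $\|v\|_\infty$ for its supremum norm. For $Z\subset[d_1]$, let $V_Z$ be the space of functions given by matrices supported on the rows $Z$.

A *pass* receives a non-empty family $\mathcal I$ of $s$-element sets and *settles* at least half of them. To settle $S$ is to produce a candidate $\theta_S$ such that $\|\theta_S-\theta\|_\infty\le C\varepsilon$ if $\theta\in V_S$. Write $\mathbb E_S$ for the uniform average over $\mathcal I$.

**Step 1: Weights.** Let $p_g$ be the fraction of members of $\mathcal I$ that contain row $g$. Define

$$\pi_g:=\min\Big(1,\frac{1+d_1p_g}G\Big),\qquad W(S,S'):=\prod_{g\in S\cap S'}\pi_g^{-1}\in[1,G^s].$$

We have $W-1\le G^{s-1}\sum\pi_g^{-1}$, where the sum is over $g\in S\cap S'$ with $\pi_g<1$. Such rows satisfy $p_g/\pi_g\le G/d_1$. Hence $\mathbb E_S(W-1)\le sG^s/d_1$ for every $S'$. Consequently, both $w=D_0(W-1)$ and $w=d_2W$ satisfy

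$$0\le w(S,S')\le\Gamma,\qquad\mathbb E_S\,w(S,S')\le C\Gamma/d_2.\tag{4}$$

**Step 2: Two designs.** A *design* is a law $\xi$ of a pair $(S',X)\in\mathcal I\times\mathcal B$. Put $\|v\|_\xi^2:=\mathbb E_\xi v(X)^2$ and $\|v\|_{\xi,S}^2:=\mathbb E_\xi W(S,S')v(X)^2$.

**Claim 3.9.** *There is a design $\xi_1$ with the following property. For every function space $U$ of dimension at most $sd_2$, there are a design $\xi_2$ and numbers $\lambda(S)\ge0$ with $\mathbb E_S\lambda(S)\le C$ such that*

$$\|v\|_\infty^2\le\lambda(S)\big(D_0\|v-u\|_{\xi_1,S}^2+d_2\|v\|_{\xi_2,S}^2\big)\quad\text{for all }S\in\mathcal I,\ v\in V_S,\ u\in U.\tag{5}$$

**Step 3: Two subroutines.** Each uses $\tilde O(\Gamma/\varepsilon^2)$ plays and succeeds with high probability.

**Claim 3.10.** *Given a design $\xi$, one can find a space $U$ of dimension at most $sd_2$ and $\hat u\in U$ with the following properties. Some $u\in U$ satisfies $D_0\|\theta-u\|_\xi^2\le\varepsilon^2$. Given $U$, the difference $\hat u-u$ is centered Gaussian with known covariance, and $\mathbb E\|\hat u-u\|_\xi^2\le d_2\varepsilon^2/(\ell\Gamma)$. In particular, $\|\theta-\hat u\|_\xi^2\le Cd_2\varepsilon^2/\Gamma$.*

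**Claim 3.11.** *Given a design $\xi$, a known function $f$ and weights $0\le w\le\Gamma$, put $Q_S:=\mathbb E_\xi w(S,S')(\theta-f)(X)^2$. One can compute numbers $\hat Q_S$ with $Q_S\le\hat Q_S\le C(Q_S+\varepsilon^2)$ for all $S\in\mathcal I$.*

**Step 4: Settling half of the supports.** Apply Claim 3.10 to $\xi_1$, obtaining $U,u,\hat u$. With $w=D_0(W-1)$,

$$D_0\|\theta-u\|_{\xi_1,S}^2\le\varepsilon^2+2\,\mathbb E_{\xi_1}w\,(\theta-\hat u)^2+2\,\mathbb E_{\xi_1}w\,(\hat u-u)^2.$$

Bound the middle term by Claim 3.11. By (F3), the last term is at most $5\ell$ times its known mean. This gives computable numbers $q_1(S)\ge D_0\|\theta-u\|_{\xi_1,S}^2$. By (4) and Claim 3.10, $\mathbb E_Sq_1(S)\le C\varepsilon^2$.

Take the design $\xi_2$ associated with $U$. Apply Claim 3.10 to it, and call the resulting estimate $f$. Claim 3.11 with $w=d_2W$ gives numbers $q_2(S)\ge d_2\|\theta-f\|_{\xi_2,S}^2$. Again $\mathbb E_Sq_2(S)\le C\varepsilon^2$.

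By Markov's inequality, at least half of the sets $S$ have $\lambda(S)\le C$ and $q_1(S),q_2(S)\le C\varepsilon^2$. For each such $S$, let $\theta_S$ be any $v\in V_S$ with

$$D_0\min_{u'\in U}\|v-u'\|_{\xi_1,S}^2\le q_1(S),\qquad d_2\|v-f\|_{\xi_2,S}^2\le q_2(S),$$

or zero if none exists. If $\theta\in V_S$, then $\theta$ satisfies both constraints. Applying (5) to $\theta_S-\theta$ shows that $S$ is settled.

**Step 5: Selecting a candidate.** Start with all $s$-element sets. After $O(\ell)$ passes there are at most $d_1^s$ candidates, and one of them, $\theta^*$, is within $C\varepsilon$ of $\theta$.

For each pair of candidates, choose an action at which their difference is largest in absolute value. By (F4), least squares with $O(\ell d_1d_2/\varepsilon^2)$ plays estimates $\theta$ within $\varepsilon$ at all these actions, with high probability. Return the candidate $\hat\theta$ whose largest deviation from these estimates is smallest. Evaluating at the action chosen for $\hat\theta$ and $\theta^*$ gives $\|\hat\theta-\theta^*\|_\infty\le2(C+1)\varepsilon$. $\square$

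## 4 Applications

### 4.1 A larger lower bound

For $\mu\ge1$, define

$$\gamma_*(\mu):=\max_{h\in\{2,3,\dots\}}\frac{h-\mu}{6h^2-2h+2}.$$

Then $\gamma_*(1)=1/22$, and taking $h=\lceil2\mu\rceil$ shows that $\gamma_*(\mu)>1/(27\mu)$.

**Corollary 4.1.** *Fix $\mu\ge1$ and $0<\gamma<\gamma_*(\mu)$. There is $c=c(\mu,\gamma)>0$ such that, whenever $2\le s\le d_1\le sd_2^\mu$ and $n\ge1$,*

$$\mathfrak R_n(d_1,d_2,s)\ge c\min\big(n,\ d_2^{\gamma}\sqrt{sd_1d_2n}\big).$$

*Proof.* Choose $h\ge2$ such that $\sigma:=(h-\mu-2\gamma(3h^2-h+1))/h$ is positive. Put

$$G:=d_2^{2\gamma},\qquad b:=\lfloor s/2\rfloor,\qquad M:=\lfloor d_1/(2b)\rfloor.$$

Then $G^h\le d_2^{1/3}$ and $d_1/(2s)\le M\le2d_2^\mu$. If $d_2$ is bounded or $M\le16d_2/G$, then $Gsd_1d_2\le Cs^2d_2^2$, and (1) suffices. Otherwise set

$$L:=\big\lfloor(M/G^{h-1})^{1/h}\big\rfloor,\qquad\Delta:=GL,\qquad k:=\lfloor d_2/(2L)\rfloor.$$

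These choices give

$$L\ge\tfrac12d_2^{2/(3h)},\qquad\Delta^{h-1}\le M,\qquad k\ge\frac{d_2}{4L}\ge cG^{3h}d_2^{\sigma}.$$

For large $d_2$, Lemma 3.1 supplies a system of size $N=\lceil MGL/4\rceil$. We check Assumption 3.2.

First, $T=k^{1/3}\ge cG^hd_2^{\sigma/3}$ exceeds $C_0\log(2N)$. Also

$$Nk\ge GMd_2/16\ge d_2^2\ge k^2L^2.$$

Second, the total leakage is at most $\ell_hG^h\le T$. The peak leakage is at most

$$\ell_hL^{-h}\le C\ell_hG^{h-1}/M\le C\ell_hG^hL/N\le TL/N.$$

Apply Theorem 3.3 with $\varepsilon=\min(1/(7b),\sqrt{c_0Nk/n})$. Stack $b$ copies on disjoint sets of $2M$ rows, padding with zeros. The resulting parameters have at most $s$ non-zero rows and $\|\theta\|_{1,2}\le1$. The Bayes regret is at least $bn\varepsilon/16$. Since $b^2Nk\ge cGsd_1d_2$, the result follows. $\square$

### 4.2 A limit on further improvement

**Corollary 4.2.** *For fixed $s\ge1$, all $d_1\ge\max(d_2,s)$ and all $n$,*

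$$\mathfrak R_n(d_1,d_2,s)=\tilde O\big(d_2^{1/4-1/(4s)}\sqrt{d_1d_2n}\big).$$

*Proof.* Let $\tilde\Gamma/\varepsilon^2$, with $\tilde\Gamma=\tilde O(\Gamma)$, bound the number of plays in Theorem 3.8. In phase $j=1,2,\dots$, apply that theorem to the surviving actions with $\varepsilon_j=2^{-j}$. Keep the actions whose estimates are within $2\varepsilon_j$ of the largest. Once $\varepsilon_j<\sqrt{\tilde\Gamma/n}$, play any survivor until the end.

If all estimates succeed, an optimal action always survives, and every action entering phase $j$ has gap at most $8\varepsilon_j$. The regret is then at most

$$\sum_j8\tilde\Gamma/\varepsilon_j+8\sqrt{\tilde\Gamma n}=O\big(\sqrt{\tilde\Gamma n}\big).$$

Failures contribute $O(1)$ in expectation. $\square$

For $s=1$ the extra factor is one, so Corollary 4.1 needs the hypothesis $s\ge2$. For $s=2$, every fixed $\delta>0$ and $n\ge d^3$, the two corollaries give

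$$c_\delta\,d^{23/22-\delta}\sqrt n\ \le\ \mathfrak R_n(d,d,2)\ \le\ \tilde O(d^{9/8}\sqrt n).$$

## 5 Future Work

The exponent for two rows of a square matrix lies in $[23/22,\,9/8]$, and we do not know its value. The gain exponent in our lower bound decays like $1/\mu$, while that in our upper bound does not depend on $\mu$. It is open which behavior is correct for very tall matrices.

## References

[1] G. Zeng and J. Honorio. A novel general framework for sharp lower bounds in succinct stochastic bandits. *NeurIPS*, 2025.

[2] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.

[3] N. Johnson, V. Sivakumar, and A. Banerjee. Structured stochastic linear bandits. arXiv:1606.05693, 2016.

[4] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[5] B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.

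[6] K. Jang, C. Zhang, and K.-S. Jun. PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.

[7] A. Moradipari, B. Turan, Y. Abbasi-Yadkori, M. Alizadeh, and M. Ghavamzadeh. Feature and parameter selection in stochastic linear bandits. *ICML*, 2022.

[8] A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

[9] V. Guruswami, J. Lee, and A. Wigderson. Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. *RANDOM*, 2008.

[10] V. Guruswami, P. Manohar, and J. Mosheiff. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. *CCC*, 2022.

[11] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 1993.

[12] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

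[13] A. Blum, N. Haghtalab, A. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[14] K.-S. Jun, R. Willett, S. Wright, and R. Nowak. Bilinear bandits with low-rank structure. *ICML*, 2019.

[15] W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[16] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 2008.

[17] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[18] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

# Supplementary Material

## A Proof of Lemma 3.1

**The graph.** Take a random bipartite graph with $M$ vertices on each side and edge probability $\Delta/M$. Let $q:=\lceil C\log M\rceil$, with $C$ depending on $h$. The following three events hold together with positive probability.

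1. All degrees lie in $[0.95\Delta,2\Delta]$. By Chernoff's bound, this has probability at least $0.9$.
2. There are at most $2M\Delta/3$ cycles of length at most $h$. Their expected number is at most $\sum_{4\le2r\le h}\Delta^{2r}/(2r)\le M\Delta/3$, so this has probability at least $1/2$.
3. No two vertices are joined by $q$ internally disjoint paths of a common length $r\in[2,h-1]$. For given endpoints and $r$, the expected number of such families is at most $(\Delta^r/M)^q/q!\le1/q!$. So this has probability at least $0.9$.

Delete one edge from each cycle of length at most $h$. Then delete further edges until $N=\lceil M\Delta/4\rceil$ remain.

Let $P_r$ be the largest number of paths of length $r$ between two vertices, so $P_1\le1$. For $2\le r<h$, each such path meets the interior of a maximal internally disjoint family. Hence

$$P_r\le qr\sum_{0<r'<r}P_{r'}P_{r-r'}.$$

By induction, $P_r\le P:=(Cq)^h$ for all $r<h$.

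**The matrices.** Index rows by vertices and the system by edges. Random sign vectors and Hoeffding's inequality give unit vectors $f_i\in\mathbb R^L$ with $|\langle f_i,f_j\rangle|\le\delta:=\sqrt{C\log M/L}$ for $i\ne j$. Let $\phi_i$ have $f_i^\top$ in the rows of both endpoints of $i$, and zeros elsewhere.

An *$r$-walk from $j$* starts at the left endpoint $v_0$ of the edge $i_0=j$. It then follows edges $i_1,\dots,i_r$ through vertices $v_1,\dots,v_r$, with $i_t\ne i_{t-1}$. For $r\le h$ these vertices are distinct, because there are no short cycles. Give the walk $p$ the weight

$$c(p):=\prod_{t=1}^r\big(-\langle f_{i_{t-1}},f_{i_t}\rangle\big),$$

and define

$$\psi_j:=\sum_{r=0}^{h-1}\ \sum_{r\text{-walks }p\text{ from }j}c(p)\,e_{v_r}f_{i_r}^\top.$$

Each row of $\psi_j$ has norm at most $1+P\sum_{r\ge1}\delta^r\le2$, since $L\ge\ell_h$.

**Cancellation.** The inner product of $\phi_i$ with the term of $p$ is $c(p)$ if $i=i_r$. It is $-c(p')$ if the edge $i$ extends $p$ to an $(r+1)$-walk $p'$. Otherwise it is zero. The sum over $r$ therefore telescopes:

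$$K_{ij}=\mathbf 1\{i=j\}-\sum_{h\text{-walks }p\text{ from }j\text{ with }i_h=i}c(p).$$

No $h$-walk from $j$ ends with the edge $j$, since it would revisit $v_0$. Thus $K_{jj}=1$.

At most $2P$ of these walks end with a given edge, and there are at most $(2\Delta)^h$ in total. The peak leakage is at most $4P^2\delta^{2h}$, and the total leakage is at most $(2\Delta)^h$ times this. Taking $C_h$ large completes the proof. $\square$

## B Proof details for Theorem 3.3

### B.1 Proof of Claim 3.4

Draw all $a_\iota\sim\mathcal N(0,I/k)$ and $b_\iota\sim\mathcal N(0,I/m)$ independently. There are at most $e^{3T}$ labels. Thus (F1) applies to the two families with sparsities $\lfloor ck/T\rfloor$ and $\lfloor cm/T\rfloor$, and it gives the norm bounds. Conditioning on one vector and taking a union bound over pairs gives (a).

For (b), let $A$ be either matrix and $r$ its sparsity. Split $z$ into pieces $z^1,z^2,\dots$ of $r$ coordinates each, in decreasing order of magnitude. Then $\sum_{j\ge2}\|z^j\|\le\|z\|_1/\sqrt r$. The triangle inequality gives

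$$\|Az\|\le1.1\big(\|z\|+\|z\|_1/\sqrt r\big),\qquad0.9\|z\|\le\|Az\|+2\|z\|_1/\sqrt r.$$

The sets in (c) have VC dimension $O(k^2)$. By (F2), the error in all $N$ blocks is at most $C\sqrt{k^2+\log(2N)}\,e^{-T/2}\le e^{-T/3}$, using $k\le N$. For suitable constants, all these events hold together with positive probability. $\square$

### B.2 Proof of Claim 3.5

Let $F$ have columns $\kappa_ta_t$, and let $B$ have columns $\chi_tb_t$. Put

$$\Sigma:=I+\tau^2B^\top B,\qquad\Omega:=\frac{\varepsilon^2}kF^\top F,\qquad\alpha:=\Sigma^{-1}y.$$

For every history,

$$\operatorname{tr}\Omega\le1.21\,\frac{\varepsilon^2}k\cdot\frac{100nT}N\le121c_0T.\tag{6}$$

These matrices depend on $y$. Nevertheless, integrating out $u$ and $w$ at fixed $y$ gives the usual Gaussian density formulas, with $\Sigma$ for $\mathbb P_i^0$ and $\Sigma+\Omega$ for $\mathbb P_i$. Therefore

$$\begin{aligned}2\log\frac{d\mathbb P_i^0}{d\mathbb P_i}(y)&=\log\det(I+\Sigma^{-1}\Omega)-\alpha^\top\Omega\alpha+\alpha^\top\Omega(\Sigma+\Omega)^{-1}\Omega\alpha\\&\le\operatorname{tr}(\Sigma^{-1}\Omega)-\alpha^\top\Omega\alpha+\beta\,\alpha^\top\Omega\alpha,\end{aligned}$$

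where $\beta$ is the supremum of $z^\top\Omega z/z^\top\Sigma z$ over all histories and all $z\ne0$.

Under $\mathbb P_i^0$, the Gaussian posterior of $w$ shows that, given $y$, the noise $\eta=y-B^\top w$ has mean $\alpha$ and covariance $I-\Sigma^{-1}$. Also $F\eta=\sum_t\kappa_ta_t\eta_t$ is a martingale sum, so $\mathbb E\,\eta^\top\Omega\eta=\mathbb E\operatorname{tr}\Omega$. Together these imply

$$\mathbb E\,\alpha^\top\Omega\alpha=\mathbb E\operatorname{tr}(\Sigma^{-1}\Omega)\le121c_0T.$$

Hence the divergence is at most $61c_0T\beta$. It remains to prove $\beta\le C/T$.

Given $z\in\mathbb R^n$, let $\zeta_\iota$ be the sum of $\chi_tz_t$ over the rounds in which $\iota$ is played. In those rounds, $\kappa_t$ is $\chi_t$ times a fixed number whose square is at most $\rho$. Apply both parts of Claim 3.4(b), and then Cauchy–Schwarz:

$$\begin{aligned}\|Fz\|^2&\le C\rho\|\zeta\|^2+\frac{CT}k\Big(\sum_t|\kappa_tz_t|\Big)^2\\&\le C\rho\|Bz\|^2+C\Big(\frac{\rho Tn}m+\frac{nT^2}{Nk}\Big)\|z\|^2.\end{aligned}$$

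Since $z^\top\Sigma z=\|z\|^2+\tau^2\|Bz\|^2$ and $n\varepsilon^2\le Nk$,

$$\beta\le C\Big(\frac{\rho m}k+\frac{\rho TN}m+\frac{T^2}k\Big)=C\Big(\frac{TL^2}N+\frac{2T^2}k\Big)\le\frac CT.\qquad\square$$

### B.3 Proof of Claim 3.6

Reveal $w$ at time zero. Under $\mathbb P_i$, the posterior of $u$ after round $t$ is Gaussian, with mean $\hat u_t$ and covariance at most $I/k$. Its final covariance is $(kI+\varepsilon^2FF^\top)^{-1}$.

Fix a vector $a$ of block $i$. The process $\langle a,\hat u_t\rangle$ is a martingale with conditionally Gaussian increments. Since $\kappa_t=0$ whenever block $i$ is played, Claim 3.4(a) bounds its total conditional variance by

$$a^\top\big(I/k-(kI+\varepsilon^2FF^\top)^{-1}\big)a\le\frac{\varepsilon^2}{k^2}\sum_t\kappa_t^2\langle a,a_t\rangle^2\le\frac{Cc_0}{kT}.$$

By the exponential maximal inequality, its absolute value ever exceeds $k^{-1/2}$ with probability at most $2e^{-T/(Cc_0)}$. The union of these events over the $\lceil e^T\rceil$ vectors of block $i$ has probability at most $0.01$.

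In the sum defining $E_3$, retain only the rounds with $|\langle a_t,\hat u_{t-1}\rangle|\le k^{-1/2}$. This selection is predictable, and each retained $\langle a_t,u\rangle^2$ has conditional mean at most $3/k$. The retained sum, multiplied by $\varepsilon^2$, has mean at most $300n\varepsilon^2/(Nk)\le0.01$. Markov's inequality completes the proof. $\square$

### B.4 Proof of Claim 3.7

Condition on $w$. Let $p_u(y)$ be the density in (3), and let $\bar p(y)$ be its average over $u\sim\mathcal N(0,I/k)$.

The $\mathbb P_i$-mean of $\log(p_u/\bar p)$ is the expected decrease in the entropy of $u$. By (6), it equals

$$\tfrac12\mathbb E\log\det(I+\Omega)\le61c_0T.$$

The negative part of a log-likelihood ratio has mean at most one. Hence

$$\mathbb P_i(p_u>e^{T/4}\bar p)\le244c_0+4/T\le0.01.$$

For fixed $y$ and $x>0$, the set $\{u:p_u(y)>x\text{ and }E\text{ holds}\}$ is empty or is defined by two quadratic inequalities. Apply Claim 3.4(c) and integrate over $0<x<e^{T/4}\bar p(y)$. The averages of $\min(p_u,e^{T/4}\bar p)\mathbf 1_E$ under the two laws of $u$ then differ by at most $e^{-T/12}\bar p(y)$. Integrating over $y$ and $w$ gives

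$$\mathbb P'_i(E)\ge\mathbb P_i(E)-0.01-e^{-T/12}.$$

The policy may depend on the codebook, because Claim 3.4(c) is uniform over all such sets. $\square$

## C Proof details for Theorem 3.8

### C.1 Proof of Claim 3.9

Let $Z$ contain each row $g$ independently with probability $\pi_g$. Put $\omega(S,Z):=\mathbf 1\{S\subset Z\}/\prod_{g\in S}\pi_g$. Then

$$\mathbb E_Z\,\omega(S,Z)=1,\qquad\mathbb E_Z\,\omega(S,Z)\omega(S',Z)=W(S,S'),\qquad\mathbb E_Z\dim V_Z\le(1+s)D_0.$$

In what follows, sets $Z$ containing no member of $\mathcal I$ contribute zero to all expectations.

**A design principle.** Let $\Lambda_Z$ be positive semidefinite quadratic forms on $V_Z$. Consider designs $\xi=\frac12(\xi_0+\xi')$, where $\xi_0$ is uniform on $\mathcal I\times\mathcal B$ and $\xi'$ has a uniform first marginal. Define

$$H_Z(v):=\mathbb E_\xi\,\omega(S',Z)v(X)^2,\qquad A_Z:=\Lambda_Z+H_Z.$$

The form $H_Z$ is positive definite on all functions on $\mathcal B$. Determinants and traces below are taken on $V_Z$. Put

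$$g(S,X):=\mathbb E_Z\,\omega(S,Z)\sup_{v\in V_Z,\ A_Z(v)\le1}v(X)^2,\qquad g(S):=\max_Xg(S,X).$$

Choose $\xi'$ to maximize $\mathbb E_Z\log\det A_Z$. The derivative with respect to $\xi(S,X)$ is $g(S,X)$. Hence, given $S$, the law $\xi'$ is supported on maximizers of $g(S,\cdot)$. It follows that

$$\mathbb E_Sg(S)\le2\,\mathbb E_\xi g(S',X)=2\,\mathbb E_Z\operatorname{tr}(A_Z^{-1}H_Z).\tag{7}$$

For $v\in V_S$, Cauchy–Schwarz under the weights $\omega(S,\cdot)$ gives

$$\|v\|_\infty^2\le g(S)\big(\mathbb E_Z\,\omega(S,Z)\Lambda_Z(v)+\|v\|_{\xi,S}^2\big).\tag{8}$$

**First design.** Take $\Lambda_Z=0$, and call the resulting objects $\xi_1,H_Z^1,g_1$. By (7), $\mathbb E_Sg_1(S)\le2(1+s)D_0$.

**Second design.** Given $U$, take

$$\Lambda_Z(v):=\frac{D_0}{d_2}\min_{u\in U}H_Z^1(v-u),$$

and call the resulting objects $\xi_2,H_Z^2,A_Z,g_2$.

Let $V'$ be the subspace of $V_Z$ that is $H_Z^1$-orthogonal to $U$. Its codimension in $V_Z$ is at most $sd_2$, and $A_Z\ge(D_0/d_2)H_Z^1$ on $V'$. Split the trace between $V'$ and its $A_Z$-orthogonal complement:

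$$\operatorname{tr}(A_Z^{-1}H_Z^2)\le\frac{d_2}{D_0}\operatorname{tr}\big((H_Z^1)^{-1}H_Z^2\big)+sd_2.$$

The trace on the right has expectation $\mathbb E_{\xi_2}g_1(S',X)\le\mathbb E_Sg_1(S)$. So (7) gives $\mathbb E_Sg_2(S)\le Cd_2$.

Finally, $\mathbb E_Z\,\omega(S,Z)\Lambda_Z(v)\le(D_0/d_2)\|v-u\|_{\xi_1,S}^2$ for every $u\in U$. Thus (8) gives (5) with $\lambda=g_2/d_2$. $\square$

### C.2 Proof of Claim 3.10

Play the $t=\lceil C\ell\Gamma/\varepsilon^2\rceil$ actions supplied by (F4), and identify functions with their values at these actions. For each $s$-element set $S$, let $P_S$ be the projection of $\mathbb R^t$ onto $V_S$, and put $r_S:=(I-P_S)\theta$. Choose $\hat S$ to minimize

$$\|y-P_Sy\|^2+\operatorname{rank}P_S=\|\eta\|^2+\|r_S\|^2+2\langle r_S,\eta\rangle-\big(\|P_S\eta\|^2-\operatorname{rank}P_S\big).$$

With high probability, every $S$ satisfies $|\langle r_S,\eta\rangle|\le\sqrt{2\ell}\,\|r_S\|$. By (F3), the final bracket is also at most $C\ell\sqrt{d_2}$ in absolute value for every $S$. Comparison with a set containing the true support gives $\|r_{\hat S}\|^2\le C\ell\sqrt{d_2}$.

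Set $U:=V_{\hat S}$ and $u:=P_{\hat S}\theta$. For a large enough constant in $t$, (F4) gives

$$\|\theta-u\|_\xi^2\le\sqrt{d_2}\,\varepsilon^2/\Gamma=\varepsilon^2/D_0.$$

Play the same actions again, and let $\hat u$ be the projection of the new rewards onto $U$. Then $\hat u-u$ is the projection of fresh Gaussian noise, and $\mathbb E\|\hat u-u\|_\xi^2\le4sd_2/t$. The last assertion follows from (F3). $\square$

### C.3 Proof of Claim 3.11

Let $\bar f$ be $f$ clipped to $[-1,1]$. Since $\|\theta\|_\infty\le1$, we have $|\theta-f|=|\theta-\bar f|+|\bar f-f|$, and the second term is known. It therefore suffices to treat $r:=\theta-\bar f$, which satisfies $|r|\le2$.

Use the scales $x=1,\frac12,\frac14,\dots$, ending with the first that is at most $\varepsilon/\sqrt\Gamma$. At scale $x$, draw $n_x:=\lceil\ell\Gamma x^2/\varepsilon^2\rceil$ independent pairs $(S',X)$ from $\xi$. Play each drawn action $\lceil18\ell/x^2\rceil$ times. With high probability, all the resulting estimates $\hat r(X)$ have error at most $x/3$. The total number of plays is $O(\ell^3\Gamma/\varepsilon^2)$. Define

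$$Y_S:=\sum_x\frac{x^2}{n_x}\sum_{\text{draws at scale }x}w(S,S')\,\mathbf 1\{|\hat r(X)|\ge2x/3\}.$$

Then $Y_S^-\le Y_S\le Y_S^+$, where $Y_S^-$ and $Y_S^+$ use the events $|r(X)|\ge x$ and $|r(X)|\ge x/3$ instead. Both are sums of independent terms in $[0,\varepsilon^2/\ell]$. By Bernstein's inequality, with high probability every $S$ satisfies

$$Y_S^-\ge\tfrac12\mathbb EY_S^--C\varepsilon^2,\qquad Y_S^+\le2\,\mathbb EY_S^++C\varepsilon^2.$$

Summing over the dyadic scales gives $\mathbb EY_S^-\ge(Q_S-\varepsilon^2)/4$ and $\mathbb EY_S^+\le12Q_S$. Hence $\hat Q_S:=8Y_S+C\varepsilon^2$ has the required properties. $\square$
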